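# ON REAL MULTIPLICATIVE INVERSE EIGENVALUE PROBLEMS THAT ARE SOLVABLE FOR EVERY SPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friedland proved that if all principal minors of an $n\times n$ matrix $B$ are nonzero, then $DB$ can be given any spectrum by a complex diagonal matrix $D$, in $n!$ ways. We ask when, for real $B$, every self-conjugate spectrum is attained with $D$ real. We give a sufficient condition and a necessary condition, both involving only the signs of the principal minors. The main result concerns $B=uv^T-N$, where $N$ is strictly upper triangular and the free entries of $u,v,N$ have arbitrary nonzero moduli and independent uniform signs. With probability tending to one as $n\to\infty$, every self-conjugate spectrum is attained, and the least number of real solutions, counted with multiplicity, is $(n!)^{1/2+o(1)}$. The same holds for Hessenberg matrices whose contiguous principal minors have independent uniform signs. The lower bounds extend to the general algebraic inverse eigenvalue problem with rank-one basis matrices, for spectra outside a sufficiently large disc.

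*Mathematics subject classification:* 15A18, 15A29, 14P05, 60C05.

*Key words:* Inverse eigenvalue problem, Real solutions, Principal minors, Topological degree, Hessenberg matrix.

## 1. Introduction

By a *spectrum* we mean a list $\lambda=(\lambda_1,\dots,\lambda_n)$ of complex numbers that is invariant under conjugation, with repetitions allowed. We study two problems.

**Problem M** (Multiplicative inverse eigenvalue problem). For a real $n\times n$ matrix $B$ and a spectrum $\lambda$, find a real matrix $D=\operatorname{diag}(c_1,\dots,c_n)$ for which $DB$ has spectrum $\lambda$.

**Problem G** (General inverse eigenvalue problem). For real $n\times n$ matrices $A,A_1,\dots,A_n$ and a spectrum $\lambda$, find $c\in\mathbb R^n$ for which $A+\sum_k c_kA_k$ has spectrum $\lambda$.

Call $B$ *nondegenerate* if all its principal minors are nonzero. Friedland [5,6] proved that Problem **M** then has exactly $n!$ complex solutions for every spectrum, counted with multiplicity. Rosenthal and Wang [14] extended this theorem to general algebraic families over algebraically closed fields, and observed that other fields appear much harder.

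The classical real theory is perturbative. The sufficient conditions of Hadeler [8], de Oliveira [12], Biegler-König [2] and Zhang [16] require real eigenvalues whose gaps dominate the off-diagonal data. The scaling of Fisher and Fuller [7] produces real eigenvalues of widely different sizes. These results do not tell us when Friedland's conclusion itself holds over the reals, that is, when one matrix can be given all spectra, including clustered, multiple and nonreal ones. The usual topological arguments give nothing here. For $n\ge2$ the number $n!$ is even, and the degree of the coefficient map on $\mathbb R^n$ is zero.

We show that Friedland's conclusion nevertheless holds for almost all choices of signs in two families: Hessenberg matrices, and rank-one perturbations of strictly triangular matrices. No condition is placed on the sizes of the nonzero data or on the gaps of the spectrum. We also determine the exponent in the number of solutions that are forced to be real. It is the square root of Friedland's number, up to a factor $(n!)^{o(1)}$. We know of no earlier result of this kind for Problem **M**.

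As in [16], we work with a polynomial system and label solutions by permutations. We compute the degree of this system on each orthant separately. Degrees were used to bound numbers of real solutions by Eremenko and Gabrielov [3] and by Soprunova and Sottile [15], and our computation is a toric degeneration like that in [15]. The sign hypothesis of [15] would here require minors of equal order to have equal signs, and the resulting bound is zero. Degrees on orthants appear for a different inverse problem in [10]. The main difficulty is to show that our degrees, which are alternating sums over permutations, rarely cancel.

Section 2 gives the degree formula and the sufficient condition. Section 3 gives the necessary condition and settles the orders two and three. Section 4 contains the main result, Theorem 3.

We use the following notation. Let $[i,j]=\{i,\dots,j\}$, which is empty for $j=i-1$, and let $[n]=[1,n]$. The length of an interval is its cardinality. For $S\subseteq[n]$, let $B_S$ be the corresponding principal minor, with $B_\emptyset=1$, and put

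$$s(S)=\operatorname{sign}B_S,\qquad s[i,j]=s([i,j]),\qquad c^S=\prod_{i\in S}c_i .$$

Real solutions are always counted with their multiplicities as complex solutions. For nondegenerate $B$, let $r(B)$ be the minimum, over all spectra, of the number of real solutions of Problem **M**. Thus $r(B)>0$ means that Problem **M** is solvable for every spectrum.

## 2. The Polynomial System and a Sufficient Condition

Let $B$ be real and nondegenerate, and let $y_k$ be the $k$th elementary symmetric function of $\lambda$. Problem **M** is the system

$$F_k(c):=\sum_{|S|=k}B_S\,c^S=y_k,\qquad k=1,\dots,n, \tag{1}$$

and $y$ ranges over all of $\mathbb R^n$.

If $c\in\mathbb C^n\setminus\{0\}$ has support $S$, then $F_{|S|}(c)=B_Sc^S\neq0$. So (1) has no solution at infinity. By Bézout's theorem it has $n!$ solutions, and they depend continuously on $y$. This remains true if terms of lower degree are added to each $F_k$ and varied, as happens when $DB$ is replaced by $A+DB$. A limit of real solutions is real, so a lower bound for the number of real solutions need only be proved for a dense set of $y$.

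For $\sigma\in\{\pm1\}^n$, call a set $S$ *$\sigma$-positive* if $\sigma^Ss(S)=1$. Define

$$\iota_B(\sigma)=\sum_\pi\operatorname{sgn}\pi, \tag{2}$$

where $\pi$ runs over the permutations for which $\{\pi(1),\dots,\pi(k)\}$ is $\sigma$-positive for all $k<n$. Put

$$\nu_\pm(B)=\sum_{\sigma:\ \sigma^{[n]}s([n])=\pm1}|\iota_B(\sigma)|,\qquad \nu(B)=\min\{\nu_+(B),\nu_-(B)\}. \tag{3}$$

These numbers depend only on the signs of the principal minors.

**Theorem 1.** *Let $B$ be real and nondegenerate, and let $\sigma\in\{\pm1\}^n$. For every spectrum such that $\lambda_1\cdots\lambda_n$ has the sign of $\sigma^{[n]}\det B$, Problem* **M** *has at least $|\iota_B(\sigma)|$ real solutions with $\operatorname{sign}c_i=\sigma_i$ for all $i$. Consequently*

$$r(B)\ge\nu(B).$$

*Proof.* Replacing $B$ by $\operatorname{diag}(\sigma)B$, we may take $\sigma=(1,\dots,1)$. Let $\eta=\operatorname{sign}\det B$. Since $F_n(c)=c_1\cdots c_n\det B$, the map $F$ sends the open positive orthant into the half-space $\eta y_n>0$. On the preimage of a compact subset of this half-space, $c$ is bounded and $c_1\cdots c_n$ is bounded away from zero. Hence the map is proper and has a degree.

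We compute the degree at

$$y_k=t^{k(k+1)/2}\quad(k<n),\qquad y_n=\eta\,t^{n(n+1)/2},$$

for small $t>0$. Fix a permutation $\pi$, let $S_k=\{\pi(1),\dots,\pi(k)\}$, and substitute $c_{\pi(k)}=t^kx_k$. After division of the $k$th equation by $t^{k(k+1)/2}$, the system is polynomial in $t$. At $t=0$ it reads

$$B_{S_k}x_1\cdots x_k=1\quad(k<n),\qquad x_1\cdots x_n\det B=\eta .$$

This system has one solution. It is real with nonzero coordinates, and it is positive exactly when $B_{S_k}>0$ for all $k<n$. The Jacobian matrix there is triangular, with determinant $\prod_kB_{S_k}/B_{S_{k-1}}=\det B$.

By the implicit function theorem, each $\pi$ gives a simple real solution of (1) for small $t$. These solutions are distinct, because their coordinates have different orders of magnitude, so they are all $n!$ solutions. In the variables $c$, the Jacobian at the solution belonging to $\pi$ has sign $\eta\operatorname{sgn}\pi$. The degree on the positive orthant is therefore $\eta\,\iota_B(\sigma)$.

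Every regular value in the half-space thus has at least $|\iota_B(\sigma)|$ preimages in the orthant. Sard's theorem and properness extend this, with multiplicities, to all values in the half-space. Summing over $\sigma$ gives at least $\nu(B)$ real solutions whenever $y_n\ne0$, and hence for all $y$. ∎

**Remark 1.** Summing the signs of all $n!$ solutions in this proof shows that $F:\mathbb R^n\to\mathbb R^n$ has degree zero for $n\ge2$.

**Remark 2.** By Jacobi's identity, $(B^{-1})_S=B_{[n]\setminus S}/\det B$, so $B^{-1}$ is nondegenerate. Also $(DB)^{-1}$ is similar to $D^{-1}B^{-1}$. On nonsingular spectra, the changes of variables $c_i\mapsto1/c_i$ and $\lambda_i\mapsto1/\lambda_i$ therefore identify the problems for $B$ and $B^{-1}$, orthant by orthant. Hence $r(B^{-1})=r(B)$ and $\nu(B^{-1})=\nu(B)$.

The same degrees apply to Problem **G**.

**Corollary 1.** *Let $A_k=f_kg_k^T$ with $f_k,g_k\in\mathbb R^n$, and suppose that $B=(g_i^Tf_j)$ is nondegenerate. For every real $A$ there is a number $\rho$ such that Problem* **G** *has at least $\nu(B)$ real solutions for every spectrum with $\min_i|\lambda_i|>\rho$.*

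*Proof.* The matrix with columns $f_k$ is invertible. After a similarity by it, and renaming $A$, the matrix in Problem **G** is $A+DB$.

We claim that there is $\rho>0$ such that $\tau A+DB$ has an eigenvalue of modulus at most $\rho$ whenever $0\le\tau\le1$ and some $c_i$ is zero. Otherwise there is a sequence of such matrices whose eigenvalues all tend to infinity. Pass to a subsequence on which $\tau$ converges, $|c_i|\to\infty$ for $i$ in a set $S\ne[n]$, and the other $c_i$ converge. Then $\det(zI-\tau A-DB)/c^S$ converges to a polynomial of degree $n-|S|\ge1$ with leading coefficient $\pm B_S$. By Hurwitz's theorem some eigenvalue stays bounded, a contradiction.

If $\min_i|\lambda_i|>\rho$, the real solutions for $\tau A+DB$ are thus bounded and avoid the coordinate hyperplanes for all $\tau\in[0,1]$. The degree on each orthant is independent of $\tau$, and the last paragraph of the proof of Theorem 1 applies. ∎

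## 3. A Necessary Condition and the Small Orders

Let $I\subseteq[n]$ and $m=\lfloor|I|/2\rfloor$. A *chain* on $I$ is a sequence of $m$ disjoint pairs $a_k<b_k$ of elements of $I$. Let $R_k$ be the union of the first $k$ pairs, and put

$$\alpha_k=s(R_{k-1})\,s(R_{k-1}\cup\{a_k\}),\qquad \beta_k=s(R_{k-1})\,s(R_{k-1}\cup\{b_k\}).$$

The chain is *negative* if

$$s(R_{k-1})\,s(R_{k-1}\cup\{a_k\})\,s(R_{k-1}\cup\{b_k\})\,s(R_k)=-1,\qquad k=1,\dots,m. \tag{4}$$

**Theorem 2.** *Let $B$ be real and nondegenerate, with exactly $\gamma$ negative chains on $[n]$. Then there is a spectrum for which Problem* **M** *has exactly $2^{\lfloor n/2\rfloor}\gamma$ real solutions. In particular, $r(B)>0$ requires a negative chain.*

*Proof.* Let $m=\lfloor n/2\rfloor$. Take $y_{2k-1}=0$ and $y_{2k}=t^{k(k+1)}$ for $k\le m$. If $n$ is odd, take $y_n=t^{(m+1)^2}$.

For each chain, substitute $c_{a_k}=t^kx_k$ and $c_{b_k}=t^kx_k'$. If a coordinate remains, write it as $t^{m+1}x_{m+1}$. Divide equations $2k-1$ and $2k$ by $t^{k^2}$ and $t^{k(k+1)}$, respectively. At $t=0$ the first $2m$ equations are equivalent to

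$$B_{R_{k-1}\cup\{a_k\}}x_k+B_{R_{k-1}\cup\{b_k\}}x_k'=0,\qquad x_kx_k'=B_{R_{k-1}}/B_{R_k}.$$

For odd $n$, the last equation determines a nonzero real $x_{m+1}$. There are $2^m$ simple solutions, with nonzero coordinates. All are real if (4) holds, and none is real otherwise.

For small $t>0$ these continue to simple solutions of (1), and real and nonreal solutions keep their type. The $n!/2^m$ chains give $n!$ distinct solutions, which are all the solutions. ∎

Negative chains also compute the degrees. For a set $I$ of even cardinality, let $\phi_I(\sigma)$ be the sum of the signs of those orderings of $I$ whose initial segments, including $I$ itself, are all $\sigma$-positive. By (2) and (3),

$$\nu_+(B)=\sum_\sigma|\phi_{[n]}(\sigma)|\quad(n\text{ even}),\qquad \iota_B=\sum_{a=1}^n(-1)^{n-a}\phi_{[n]\setminus\{a\}}\quad(n\text{ odd}). \tag{5}$$

**Lemma 1.** *If $|I|=2m$, then*

$$\phi_I(\sigma)=2^{-m}\sum\operatorname{sgn}(a_1,b_1,\dots,a_m,b_m)\prod_{k=1}^m(\alpha_k\sigma_{a_k}-\beta_k\sigma_{b_k}), \tag{6}$$

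*where the sum is over the negative chains on $I$.*

*Proof.* Let $\chi(S)$ be the indicator of $\sigma$-positivity. Group the orderings by their successive pairs. Apart from the permutation sign in (6), the $2^m$ orderings belonging to one chain contribute

$$\prod_k\big[\chi(R_{k-1}\cup\{a_k\})-\chi(R_{k-1}\cup\{b_k\})\big]\,\chi(R_k).$$

If $\chi(R_{k-1})=1$, the bracket equals $(\alpha_k\sigma_{a_k}-\beta_k\sigma_{b_k})/2$. If this is nonzero, then $\sigma_{a_k}\sigma_{b_k}=-\alpha_k\beta_k$, and so $\chi(R_k)=1$ exactly when the $k$th condition in (4) holds. Induction on $k$ gives (6). ∎

For odd $n$, (5) and (6) show that $\iota_B$ is a homogeneous polynomial in $\sigma$. The substitution $\sigma\mapsto-\sigma$ then gives

$$\nu_+(B)=\nu_-(B)\qquad(n\text{ odd}). \tag{7}$$

**Example 1.** The matrix

$$B=\begin{pmatrix}1&2&0&0\\1&1&-2&0\\0&1&1&4\\0&0&1&1\end{pmatrix}$$

is nondegenerate. Its negative principal minors belong to $\{1,2\}$, $\{3,4\}$, $\{1,2,4\}$, $\{1,3,4\}$ and $\{2,3,4\}$. Formula (2) gives $\iota_B(\sigma)=\sigma_4(\sigma_2-\sigma_1)/2$, so $\nu_+=\nu_-=4$. Every real monic quartic is therefore the characteristic polynomial of some real $DB$.

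**Corollary 2.** *Let $B$ be real and nondegenerate.*

(i) *If $n=2$, or if $n\ge2$ and all principal minors are positive, then $r(B)=0$.*

(ii) *If $n=3$, then $r(B)>0$ if and only if the three numbers $b_{ii}b_{jj}B_{\{i,j\}}$, $i<j$, do not all have the same sign.*

(iii) *For every $n\ge3$, the matrices with $r(B)>0$ contain a nonempty open subset of $\mathbb R^{n\times n}$.*

*Proof.* If all principal minors are positive, there is no negative chain.

For $n=2,3$, scale the rows so that $b_{ii}=1$. If $c$ is supported on $\{i,j\}$ and $F_1(c)=0$, then $F_2(c)=-B_{\{i,j\}}c_i^2$. For $n=3$, the equation $F_3(c)=0$ forces such a support. So if the minors of order two have one sign, one of the polynomials $z^{n-2}(z^2\pm1)$ is not attained. This proves (i) and the necessity in (ii).

For $n=3$, (5) and (6) express $2\iota_B$ as the sum of $\sigma_i-\sigma_j$ over those $(i,j)\in\{(1,2),(2,3),(3,1)\}$ with $B_{\{i,j\}}<0$. A sum of one or two such terms is not identically zero. Now (7) and Theorem 1 complete (ii).

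For (iii), let $B'=B\oplus\left(\begin{smallmatrix}1&-2\\1&-1\end{smallmatrix}\right)$. The orderings counted by $\iota_{B'}(\sigma,1,1)$ are the shuffles of $(n+1,n+2)$ with an ordering counted by $\iota_B(\sigma)$. The only restriction is that the last element must lie in $[n]$ if $[n]$ is not $\sigma$-positive. The signed number of shuffles of words of lengths $l$ and $2$ is $\lfloor l/2\rfloor+1\neq0$. Thus $\nu(B)>0$ implies $\nu(B')>0$. Start from (ii) and Example 1, and note that $\nu$ is locally constant. ∎

## 4. Solvability for Almost All Choices of Signs

We consider two families.

**Family I.** Here $B=uv^T-N$, where $N$ is strictly upper triangular. The entries of $u$ and $v$, and the entries of $N$ above the diagonal, are nonzero real numbers. A *sign class* is a choice of their signs.

**Family II.** Here $B$ is real, nondegenerate and upper Hessenberg. A *sign class* is a choice of the $n(n+1)/2$ signs $s[i,j]$, $i\le j$. Every choice occurs. Indeed, fix a nonzero subdiagonal and choose the other entries in order of increasing $j-i$. The minor $B_{[i,j]}$ is then a nonconstant affine function of $b_{ij}$.

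**Theorem 3.** *Let $\varepsilon>0$. In each of Families I and II, all matrices are nondegenerate, and the following holds for a proportion of the sign classes tending to one as $n\to\infty$. Every matrix $B$ in the class satisfies*

$$(n!)^{1/2-\varepsilon}\ \le\ \nu(B)\ \le\ r(B)\ \le\ 2^{n/2}(n!)^{1/2}. \tag{8}$$

*In particular, Problem* **M** *for $B$ has a real solution for every spectrum.*

The proof rests on three lemmas. Lemma 2 shows that control over a few signs suffices to prevent cancellation in one coefficient of (6). Lemma 3 converts a statement about random signs into a statement about controlling a random half of the signs. Lemma 4 shows that a random half usually contains the signs we need.

### 4.1. A Recursion over Intervals

Throughout this subsection we assume that

$$s(S)=\prod_Is(I),\quad\text{where } I \text{ runs over the maximal intervals of } S. \tag{9}$$

This holds in Family II, because a principal submatrix is block triangular with one diagonal block for each such interval.

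Suppose that an integer $l\notin R_{k-1}$ lies strictly between $a_k$ and $b_k$. By (9), each of the four signs in (4) is the product of its parts to the left and to the right of $l$. Each part occurs twice, so the product in (4) is $+1$. Therefore every negative chain satisfies

$$[a_k+1,b_k-1]\subseteq R_{k-1}\quad\text{for all }k. \tag{10}$$

In particular, no two pairs cross, and all permutation signs in (6) are $+1$.

Let $I=[i,j]$ have length $2m>0$, and let $a<b$ be the last pair of a negative chain on $I$. By (9) and (10), the earlier pairs form an arbitrary shuffle of negative chains on $[i,a-1]$, $[a+1,b-1]$ and $[b+1,j]$. Put $\Phi_I=2^m\phi_I/m!$ and $\Phi_\emptyset=1$. Counting the shuffles, we obtain

$$\Phi_I=\frac1{2m}\sum_{a<b}(1-\theta)(\alpha\sigma_a-\beta\sigma_b)\,\Phi_{[i,a-1]}\Phi_{[a+1,b-1]}\Phi_{[b+1,j]}. \tag{11}$$

The sum is over the pairs for which the three intervals have even length, and

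$$\begin{aligned}
\alpha&=s[i,b-1]\,s[i,a-1]\,s[a+1,b-1],\\
\beta&=s[a+1,j]\,s[a+1,b-1]\,s[b+1,j],\\
\theta&=s[i,j]\,s[i,b-1]\,s[a+1,j]\,s[a+1,b-1].
\end{aligned}$$

Let $Y_I(T)$ be the coefficient of $\sigma^{T\cap I}$ in the multilinear polynomial $\Phi_I$. It is zero unless $T$ contains exactly half of $I$.

Read $I$ from left to right, stepping up at elements of $T$ and down at the other elements. Call $T$ a *Dyck set* for $I$ if this walk, started at zero, is never negative and ends at zero. Write

$$i-1=j_0<j_1<\dots<j_q=j$$

for the times at which it is at zero. The intervals $I_k=[j_{k-1}+2,\,j_k-1]$ are the *inner intervals* of $I$. The set $T$ is a Dyck set for each of them.

**Lemma 2.** *Let $T$ be a Dyck set for a nonempty interval $I=[i,j]$. Then $Y_I(T)$ depends only on the signs of subintervals of $[i+1,j]$, the signs $s[i,j_k-1]$, and the signs $t_k=s[i,j_k]$, where $1\le k\le q$. Fix all of these except $t_1,\dots,t_{q-1}$, and suppose that*

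$$s[i,j]\,s[i,j-1]\,s[a+1,j]\,s[a+1,j-1]=-1,\qquad a=j_{q-1}+1. \tag{12}$$

*Then $t_1,\dots,t_{q-1}$ can be chosen so that*

$$|Y_I(T)|\ge\prod_{k=1}^q\frac{|Y_{I_k}(T)|}{j_k-i+1}. \tag{13}$$

*Proof.* Put $Z_k=Y_{[i,j_k]}(T)$, with $Z_0=t_0=1$, and apply (11) to $[i,j_k]$. A term contributes to $Z_k$ only if $T$ contains half of $[i,a-1]$ and half of $[b+1,j_k]$. This forces $a=j_l+1$ and $b=j_{l'}$ with $0\le l<l'\le k$. In particular $a\in T$ and $b\notin T$.

The signs with left endpoint $i$ in such a term are $t_k$, $t_l$, $s[i,j_{l'}-1]$ and those occurring in $Z_l$. The first assertion follows by induction.

The term with $l=k-1$ equals

$$\pm\,t_{k-1}(1-\theta_k)\,Z_{k-1}\,\frac{Y_{I_k}(T)}{j_k-i+1},\qquad \theta_k=\pm t_k,$$

where neither sign $\pm$ depends on $t_1,\dots,t_q$. For $k=1$ it is the only term. For $k\ge2$ it is the only term involving $t_{k-1}$. The average of $1-\theta_{k-1}$ over $t_{k-1}$ is $1$, so induction gives

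$$2^{1-k}\sum_{t_1,\dots,t_{k-1}=\pm1}t_1\cdots t_{k-1}Z_k=\pm(1-\theta_k)\prod_{l=1}^k\frac{Y_{I_l}(T)}{j_l-i+1}.$$

Condition (12) says that $\theta_q=-1$. Taking $k=q$, we conclude that some choice of $t_1,\dots,t_{q-1}$ satisfies (13). ∎

### 4.2. Controlling a Random Half of the Signs

The next lemma is known. It is a form of the order-shattering identity of Anstee, Rónyai and Sali [1] and of the lex game of [4]; compare also the random-turn games of [13]. We include the proof.

**Lemma 3.** *Let $E\subseteq\{\pm1\}^K$ and $C\subseteq[K]$. The coordinates are assigned in a fixed order, with full information. A player assigns those in $C$, and an opponent assigns the others. Call $C$ winning if the player can force the outcome to lie in $E$. Then the number of winning sets is $|E|$.*

*Proof.* The case $K=0$ is clear. Let $E_+$ and $E_-$ be the two slices of $E$ by the first coordinate, and let $W_+$ and $W_-$ be their families of winning sets. A set containing the first coordinate wins exactly when its remaining part lies in $W_+\cup W_-$. A set not containing it wins exactly when it lies in $W_+\cap W_-$. By induction, the total is $|W_+|+|W_-|=|E_+|+|E_-|=|E|$. ∎

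Suppose that some intervals are declared *open*. These will be the intervals whose signs the player controls. We define *derivable* intervals and their *costs* by two rules.

- An empty interval is derivable at cost $1$.
- Let $i\le a<j$. If $[i,a-1]$ and $[a+1,j-1]$ are derivable at costs $\kappa_1$ and $\kappa_2$, and $[i,j]$ is open, then $[i,j]$ is derivable at cost $(j-i+1)\kappa_1\kappa_2$.

The points $a$ used in a derivation form a Dyck set for the derived interval. For this Dyck set, all intervals $[i,j_k]$ are open, all inner intervals are derivable, and the cost is

$$\kappa(I)=\prod_{k=1}^q(j_k-i+1)\,\kappa(I_k). \tag{14}$$

A derivation of an interval of length $l$ has $l/2$ steps, so its cost is at most $l^{l/2}$.

**Lemma 4.** *Let $\varepsilon>0$, and let each nonempty interval be open independently with probability $1/2$. With probability tending to one as $n\to\infty$ through even values, there is an odd $a\in[n/3,2n/3]$ such that $[a+1,n]$ is open and both $[1,a-1]$ and $[a+1,n-1]$ are derivable at cost at most $n^{\varepsilon n}$.*

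*Proof.* Extend the random choices to all finite intervals of positive integers.

*Step 1. A search with negative drift.* Fix $i$, and read the integers $i,i+1,\dots$ in order. After reading $j$, we hold a list

$$i=p_0<p_1<\dots<p_h\le j+1$$

such that $[p_l,p_{l+1}-2]$, for $l<h$, and $[p_h,j]$ are derivable. Initially $j=i-1$ and $h=0$. On reading $j+1$ there are two possible moves, and both preserve this property.

- *Up:* append $j+2$ to the list. This is always allowed.
- *Down:* delete $p_h$. This is allowed if $h\ge1$ and $[p_{h-1},j+1]$ is open.

Whenever $h=0$, the interval $[i,j]$ is derivable.

We work in rounds of four moves. The greedy rule moves down whenever this is allowed. If $h\ge4$ at the start of a round, each greedy move tests an interval with a new right endpoint. The four changes of height are then independent fair steps.

We make one exception to the greedy rule. Suppose that a round starts at time $j$ with $h\ge4$, that the greedy moves would be down, up, up, up, and that $[p_h,j+2]$ and $[p_h,j+4]$ are open. Then we use up, down, up, down instead. In this case the greedy rule has tested

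$$[p_{h-1},j+1],\qquad[p_{h-2},j+2],\qquad[p_{h-1},j+3],\qquad[j+3,j+4],$$

which differ from the two additional intervals. So the exception has probability $1/64$, and it changes the increment from $2$ to $0$.

The heights at the ends of rounds form a Markov chain on $\{0,2,4,\dots\}$. Its jumps are bounded, its drift is $-1/32$ when $h\ge4$, and it moves from $0$ or $2$ to $0$ with positive probability. Its return time to $0$ therefore has an exponential tail, by the usual drift argument applied to $e^{\xi h}$ with small $\xi>0$; see [9]. We obtain an infinite sequence of endpoints $j$ with $[i,j]$ derivable. Its gaps are independent and identically distributed, with an exponential tail. Each endpoint $j$ is recognized by inspecting only subintervals of $[i,j]$.

*Step 2. Derivations of small cost.* Fix an integer $\ell>2/\varepsilon$. For each $i$, construct a set $J_i=\{i-1=e_0<e_1<\cdots\}$ as follows. Given $e_k$, run Step 1 from $e_k+2$. Stop at the first endpoint $j$ it produces such that $j\ge e_k+\ell$ and $[i,j+1]$ is open. Put $e_{k+1}=j+1$. Then every $[i,e_k]$ is derivable.

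Each stage inspects only intervals with right endpoint in $(e_k,e_{k+1}]$. So the gaps of $J_i$ are independent and identically distributed. Each gap exceeds $\ell$. It consists of two endpoints and at most $\ell$ plus an independent geometric number of gaps from Step 1, so it has an exponential tail. The set $J_i$ depends only on intervals with left endpoint at least $i$.

We need two consequences. First, by a union bound, with probability tending to one no gap starting at or below $n$ in any $J_i$, $i\le n$, exceeds $\log^2n$. On this event, (14) shows that

$$\kappa([i,j])\le n^{n/\ell}(\log n)^n\qquad(j\in J_i,\ j\le n). \tag{15}$$

Second, if $b-L\ge i-1$, summation over the last point of $J_i$ before $b-L$ gives

$$\Pr\big(J_i\cap[b-L,b-1]=\emptyset\big)\le\delta(L):=\sum_{t\ge L}\Pr(e_1-e_0>t). \tag{16}$$

Here $\delta(L)\to0$ as $L\to\infty$.

*Step 3. Reaching a prescribed endpoint.* Let $[i,b]\subseteq[n]$ have even length greater than $L$. Call it *$L$-ready* if $J_{i+1}$ meets $[b-L,b-1]$. This event depends only on intervals with left endpoint greater than $i$, and by (16) it has probability at least $1-\delta(L)$. Call the interval *$L$-full* if it is $L$-ready and the $L+1$ intervals $[i,t]$ with $b-L<t\le b+1$ are all open.

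Suppose that $[i,b]$ is $L$-full, and take $j\in J_{i+1}\cap[b-L,b-1]$. Then $b-j$ is odd. From $[i+1,j]$ we derive successively

$$[i,j+1],\ [i,j+3],\ \dots,\ [i,b].$$

This multiplies the cost by at most $n^L$. For fixed $L$ and large $n$, (15) then bounds the cost by $n^{\varepsilon n}$. Moreover $[i,b+1]$ is open.

*Step 4. Choosing $a$.* Let $M$ be the number of odd $a\in[n/3,2n/3]$, and fix $L$. By Markov's inequality, with probability at least $1-2\delta(L)$, at least $M/2$ of the intervals $[a+1,n-1]$ are $L$-ready. For these intervals, taken in decreasing order of $a$, the variables

$$\mathbf 1_{L\text{-full}}-2^{-L-1}\mathbf 1_{L\text{-ready}}$$

are bounded martingale differences. By Chebyshev's inequality, at least $2^{-L-3}M$ of the intervals are $L$-full with probability at least $1-2\delta(L)-o(1)$.

Choose $L'$ with $\delta(L')\le2^{-L-4}/L$. With probability at least $1-1/L$, at most $2^{-L-4}M$ of the intervals $[1,a-1]$ fail to be $L'$-ready. There then remain at least $2^{-L-4}M$ values of $a$ for which $[a+1,n-1]$ is $L$-full and $[1,a-1]$ is $L'$-ready.

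These values are determined by intervals with left endpoint at least $2$. Condition on those intervals, and select a number of such values proportional to $n$, at mutual distances greater than $L'$. The corresponding intervals $[1,a-1]$ are $L'$-full independently, each with probability $2^{-L'-1}$. So one of them is $L'$-full with probability tending to one.

By Step 3, the upper limit of the failure probability in the lemma is at most $2\delta(L)+1/L$. Let $L\to\infty$. ∎

### 4.3. Proof of Theorem 3

*Reduction of Family I.* Put $w_{0j}=v_j$, $w_{i,n+1}=u_i$ and $w_{0,n+1}=1$, and let $w_{ij}$ be the $(i,j)$ entry of $N$ for $1\le i<j\le n$. Since $N$ is nilpotent,

$$\det(zI-N+uv^T)=z^n+\sum_{l=0}^{n-1}z^{n-1-l}\,v^TN^lu .$$

Set $z=0$ and apply this identity to a principal submatrix. For $S=\{i_1<\dots<i_k\}$ we get

$$B_S=w_{0i_1}w_{i_1i_2}\cdots w_{i_k,n+1}\ne0 .$$

By Jacobi's identity, $(B^{-1})_S$ is the product, over the maximal intervals $[i,j]$ of $S$, of

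$$\frac{w_{i-1,j+1}}{w_{i-1,i}\,w_{i,i+1}\cdots w_{j,j+1}} .$$

So $B^{-1}$ satisfies (9). Choose the sign class uniformly, and condition on the signs of all $w_{l,l+1}$. Each interval other than $[1,n]$ has its own independent uniform sign in the numerator. The sign for $[1,n]$ is the product of the conditioned signs, and is itself uniform. Hence all interval signs of $B^{-1}$ are independent and uniform.

By Remark 2, it suffices for both families to prove (8) under assumption (9), with independent uniform signs $s[i,j]$. The middle inequality is Theorem 1.

*The upper bound.* By (10), the $k$th pair of a negative chain consists of two consecutive elements of $[n]\setminus R_{k-1}$. There are thus at most $(n-1)(n-3)\cdots\le(n!)^{1/2}$ negative chains. Theorem 2 gives the upper bound.

*A large coefficient.* Let $n$ be even. Let $E$ be the set of assignments of the signs $s[i,j]$ for which some Dyck set $T$ for $[n]$ satisfies

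$$|Y_{[n]}(T)|\ge n^{-1-2\varepsilon n}. \tag{17}$$

We apply Lemma 3, ordering the intervals as follows. The intervals $[1,n-1]$ and $[1,n]$ come first. The others follow in decreasing order of their left endpoint $i$. For each $i$, we take first those of odd length not containing $n$, then those of even length not containing $n$, and last $[i,n]$.

We claim that the set of open intervals is winning whenever it satisfies the conclusion of Lemma 4. Let $T$ consist of $a$ and the Dyck sets of the two derivations. It is a Dyck set for $[n]$, and the last inner interval is $[a+1,n-1]$.

Consider the nonempty inner intervals of $[n]$, their nonempty inner intervals, and so on. They lie in $[2,n-1]$ and have distinct left endpoints. Let $I=[i,j]$ be one of them. Its intervals $[i,j_k]$ are open and have even length. When the intervals of even length with left endpoint $i$ are reached, all other signs on which $Y_I(T)$ depends have been assigned, by Lemma 2. The player can therefore decide on $t_q$ so that (12) holds, and on $t_1,\dots,t_{q-1}$ so that (13) holds. No later move of the opponent affects $Y_I(T)$.

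When the open interval $[a+1,n]$ is reached, the signs $s[1,n]$, $s[1,n-1]$ and $s[a+1,n-1]$ are known. The player chooses $s[a+1,n]$ so that (12) holds for $I=[n]$. At left endpoint $1$, the player then obtains (13) for $[n]$ as well.

Multiplying the inequalities (13) and using (14), we get $|Y_{[n]}(T)|\ge(n\kappa_1\kappa_2)^{-1}$, where $\kappa_1,\kappa_2\le n^{\varepsilon n}$ are the costs of the two derivations. This proves the claim. By Lemmas 3 and 4, the probability of $E$ tends to one.

*The lower bound for $n=2m$.* A coefficient of a multilinear polynomial is bounded in modulus by the average modulus of its values on $\{\pm1\}^n$. So (5) and (17) give, with probability tending to one,

$$\nu_+(B)\ge2^m\,m!\,n^{-1-2\varepsilon n}. \tag{18}$$

Changing the single sign $s[1,n]$ preserves the distribution and interchanges $\nu_+$ and $\nu_-$. Hence the same bound holds for $\nu_-(B)$ with probability tending to one.

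*The lower bound for $n=2m+1$.* With probability tending to one, there is a Dyck set $T\subseteq[n-1]$ with $|Y_{[n-1]}(T)|\ge n^{-1-2\varepsilon n}$. Consider the coefficient of $\sigma^T$ in the second formula of (5).

By (10), no pair of a negative chain on $[n]\setminus\{a\}$ has its elements on opposite sides of $a$. The term with index $a$ can therefore contribute only if $a\notin T$ and $T$ contains exactly half of $[1,a-1]$. For $a<n$ this would make the walk negative. Only $a=n$ contributes, so the coefficient is $2^{-m}m!\,Y_{[n-1]}(T)$. With (7), this gives the bound (18) for both $\nu_+$ and $\nu_-$.

In both cases $2^mm!=(n!)^{1/2+o(1)}$ and $n^n=(n!)^{1+o(1)}$. Hence $\nu(B)\ge(n!)^{1/2-3\varepsilon}$ with probability tending to one. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

Theorem 3 and Corollary 1 together give the following result for Problem **G**.

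**Corollary 3.** *Let $\varepsilon>0$, and let $B=uv^T-N$, where the free entries of $u$, $v$ and the strictly upper triangular matrix $N$ are independent, symmetrically distributed and almost surely nonzero. With probability tending to one as $n\to\infty$, the following holds. For every real $A$ there is $\rho$ such that every spectrum with $\min_i|\lambda_i|>\rho$ is attained by $A+DB$ for at least $(n!)^{1/2-\varepsilon}$ real diagonal matrices $D$, counted with multiplicity.*

**Remark 3.** The proof of (8) uses only the signs of the principal minors. Thus (8) also holds for every real matrix, structured or not, whose principal minors have the same signs as those of a matrix in one of the good classes. These matrices form an open subset of $\mathbb R^{n\times n}$.

**Remark 4.** We have not proved the analogue of Theorem 3 for a full matrix with independent Gaussian entries. Theorems 1 and 2 apply to such a matrix, but the factorization (9) does not. We expect that $r(B)>0$ with probability tending to one in that case too. Corollary 1 gives no information on the additive problem, where $B=I$ and $\nu(B)=0$ for $n\ge2$.
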